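\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\cU}{\mathcal U}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\ad}{ad}

\begin{document}
\title{Density control of large-scale multi-agent systems by isotropic interactions: which targets can be approached}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Which shapes can a swarm take if the only thing that can be tuned is how the force between two agents depends on their distance? We answer this question for the noiseless first-order mean-field model in $\R^d$, $d\ge2$, with compactly supported initial and desired densities. The density can be made to converge to the desired one, in a weighted $L^1$ norm, if and only if two conditions hold. The barycenters must agree, and the spherical harmonics of the target must lie in the algebra that those of the initial density generate under products and the Laplacian. Two open-loop scalar gains, with no bound on their size, are sufficient. In dimensions two and three, the second condition says that the target has every orthogonal symmetry of the initial density. In all dimensions, it holds for every target under a generic rank condition on the initial moments. In dimension sixteen, it yields an obstruction that the symmetry group does not detect.
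\end{abstract}

\section{Introduction}

Large populations of agents are commonly described by a density that obeys a continuity equation. Most methods for shaping this density add an external velocity field \cite{Maffettone,Duprez}, so each agent receives an input that depends on its location.

Zkhary and Boldini \cite{ZB} proposed to use the interaction kernel itself as the control. For agents on a ring, they gave a controllability condition for a Fourier truncation of the linearized dynamics, and they left non-periodic domains for future work. Their proposal raises a global question: which densities can the full nonlinear system approach?

We study this question in Euclidean space for central forces, which require no labels, common origin, or common orientation. For unrestricted kernels, one can try to produce a chosen velocity field by dividing by the Fourier transform of the density. This route is closed for central forces. At each instant the control is a function of one variable, whereas the state is a function of $d$ variables.

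Three lines of work are closest to ours. Inverse statistical mechanics designs isotropic potentials that assemble particular structures, largely by numerical optimization \cite{Torquato}. Agrachev and Letrouit \cite{AL} proved that generic equivariant systems in finite dimensions are controllable among states with the same symmetry. They named pairwise interactions and infinite-dimensional states as open directions. Goncharova, Pogodaev, and Staritsyn \cite{GPS} gave a rank condition for local controllability of finitely many observables of a nonlocal continuity equation. They also noted that equivariant kernels are obstructed by the barycenter and by symmetry. To our knowledge, the complete list of obstructions was not known in any dimension $d\ge2$.

We obtain three results, all for compactly supported densities in $\R^d$, $d\ge2$, and for controls with no prescribed bound.
\begin{enumerate}
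\item We attach to each centered density an algebra of functions on the sphere, and show that isotropic interactions conserve it.
\item We prove that this algebra and the barycenter are the only obstructions to convergence in a weighted $L^1$ norm. The densities need not be smooth, positive, or close to each other. It suffices to tune the gains of one linear force and one Gaussian force.
\item We reduce the criterion to a comparison of symmetry groups for $d=2,3$, show that this reduction fails for $d=16$, and give a Kalman-type sufficient condition in every dimension.
\end{enumerate}

The algebras that appear are the Laplacian algebras of Mendes and Radeschi \cite{MR}, introduced in invariant theory. The example in dimension sixteen uses the Clifford foliations of \cite{FKM,Radeschi}. We also borrow the method of Lie extensions \cite{AS}, the bracket of nonlocal fields \cite{GPS,BHPT}, and Moser's interpolation of densities \cite{Moser}.

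Section~\ref{sec:frame} sets up the problem and proves the conservation law. Section~\ref{sec:control} proves the classification, Theorem~\ref{thm:main}. Section~\ref{sec:results} derives explicit criteria, and Section~\ref{sec:end} discusses limitations.

\section{Mathematical Framework and Problem Formulation}\label{sec:frame}

\subsection{Microscopic and mean-field models}

Let $d\ge2$. The agent dynamics and its mean-field limit are
\begin{equation}\label{eq:pde}
\dot x_i=\frac1N\sum_{j=1}^N K_t(x_i-x_j),
\qquad
\partial_t\rho_t+\dv\big(\rho_t\,(K_t*\rho_t)\big)=0 .
\end{equation}
A kernel is \emph{isotropic} if $K(z)=f(|z|^2)z$ with $f\in C^\infty(\R)$. A \emph{schedule} is a piecewise constant family $K_t$ of isotropic kernels, each with bounded first and second derivatives, with finitely many switches in bounded time. A \emph{two-gain schedule} has the form
\begin{equation}\label{eq:gains}
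K_t(z)=k_1(t)\,z+k_2(t)\,e^{-|z|^2}z .
\end{equation}

Let $\cD$ be the set of compactly supported probability densities, which we identify with measures. We use the norm
\[
\|\rho\|=\int(1+|x|)\,|\rho(x)|\dd x ,
\]
which controls both the $L^1$ distance and the Wasserstein distance $W_1$. The barycenter of $\rho$ is $\bar\rho$, and $\rho$ is \emph{centered} if $\bar\rho=0$. The closed ball of radius $r$ about the origin is $B_r$.

Under a schedule, the solution of \eqref{eq:pde} is the push-forward $\phi_{t\#}\rho_0$ by a flow of diffeomorphisms, called the characteristics. It is obtained by Picard iteration and depends continuously on the initial measure in $W_1$ \cite{Dobrushin}. The barycenter is conserved because $K_t$ is odd. Rescaling the kernels changes the speed of a motion, and changing their sign and order reverses it.

\subsection{Problem formulation}

Given a centered $\rho_0\in\cD$, we seek all targets $\rho^\star\in\cD$ for which some schedule gives
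\begin{equation}\label{eq:goal}
\lim_{t\to\infty}\|\rho_t-\rho^\star\|=0 .
\end{equation}

\subsection{Spherical-harmonic representation}

Let $\Sp$ be the unit sphere, with normalized measure $\sigma$ and operators $\nabla_\Sp$, $\dv_\Sp$, $\Delta_\Sp$. Let $\mathcal H_l$ be the space of spherical harmonics of degree $l$. Its reproducing kernel is a polynomial $Z_l(\omega\cdot\omega')$. For $h\in C_c^\infty(0,\infty)$, set
\[
H_{l,h}[\rho](\omega)=\int h(|y|)\,Z_l\Big(\omega\cdot\frac y{|y|}\Big)\rho(y)\dd y,
\qquad
E_l(\rho)=\{H_{l,h}[\rho]:h\in C_c^\infty(0,\infty)\}.
\]
Thus $E_l(\rho)\subset\mathcal H_l$ is the linear space of harmonics of degree $l$ present in the shells of $\rho$.

A space $V=\bigoplus_lV_l$ with $V_l\subset\mathcal H_l$ is called \emph{graded}. Equivalently, it is a space of polynomials on $\Sp$ that is invariant under $\Delta_\Sp$. A \emph{Laplacian algebra} is a graded space that contains $1$ and is closed under products; this is the definition of \cite{MR}, restricted to the sphere. Along with $H$ and $H'$, such an algebra contains
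\begin{equation}\label{eq:gamma}
\nabla_\Sp H\cdot\nabla_\Sp H'=\tfrac12\big(\Delta_\Sp(HH')-H\Delta_\Sp H'-H'\Delta_\Sp H\big).
\end{equation}
We denote by $\cA(\rho)$ the smallest Laplacian algebra containing all the $E_l(\rho)$.

For a Laplacian algebra $V$, let $\Pi$ be the orthogonal projection of $L^2(\sigma)$ onto the closure of $V$. It commutes with $\Delta_\Sp$ because $V$ is graded. It also commutes with multiplication by any $H\in V$, since this operator is self-adjoint and preserves $V$.

\begin{proposition}[Conservation of the algebra]\label{prop:cons}
Under any schedule, $\cA(\rho_t)=\cA(\rho_0)$ for all $t$.
\end{proposition}

\begin{proof}
Let $V=\cA(\rho_0)$, and let $\Pi$ act on $L^2(\R^d)$ sphere by sphere. On functions $h(r)H(\omega)$ with $H\in\mathcal H_l$, the Fourier transform acts on the radial factor only \cite[Ch.~IV]{SW}. Hence $\Pi$ commutes with $\Delta$ and with radial convolutions. It preserves Sobolev spaces and supports in balls, and therefore $C_c^\infty(\R^d)$. The inclusion $\cA(\rho)\subset V$ holds exactly when $\int\varphi\rho=0$ for all $\varphi\in C_c^\infty$ with $\Pi\varphi=0$. This condition is weakly closed.

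Supports stay bounded in bounded time, so we may take $K_t=\nabla W_t$ with $W_t\in C_c^\infty$ radial. Suppose that a curve $\nu_t$ satisfies $\cA(\nu_t)\subset V$. Then $w_t=W_t*\nu_t$ satisfies $\Pi w_t=w_t$. On each sphere, $w_t$ is a uniform limit of elements of $V$, so $\Pi$ commutes with multiplication by $w_t$. By the Euclidean form of \eqref{eq:gamma}, it commutes with $\nabla w_t\cdot\nabla$.

The equation $\partial_t\varphi+\nabla w_t\cdot\nabla\varphi=0$ therefore preserves the condition $\Pi\varphi=0$. By duality, the flow of $\nabla w_t$ carries $\rho_0$ to densities whose algebra lies in $V$. This property thus holds for all Picard iterates starting from the constant curve $\rho_0$, and for their limit. Time reversal gives the opposite inclusion.
\end{proof}

\subsection{Lie brackets of mean-field velocities}

A \emph{field} is a finite sum of maps
\[
X[\nu](x)=\int F(x,y_1,\dots,y_n)\dd\nu^{\otimes n},\qquad n\ge0,
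\]
with smooth kernels $F$. We write $X_K[\nu]=K*\nu$. A \emph{trajectory} of $X$ is a solution of the corresponding continuity equation on a compact time interval, with uniformly bounded supports. Near a given trajectory, we may cut off $F$ outside a bounded set.

The characteristics solve the smooth equation $\dot\phi=X[\phi_\#\nu]\circ\phi$ in the Banach space $C^1(B;\R^d)$, where $B$ is a large ball. The Lie bracket of these equations is again given by a field \cite{GPS,BHPT}. If $X'$ has kernel $F'$, then $[X,X']=\partial_XX'-\partial_{X'}X$, where
\begin{equation}\label{eq:bracket}
(\partial_XX')[\nu](y_0)=\sum_{i=0}^n\int D_{y_i}F'(y_0,\dots,y_n)\,X[\nu](y_i)\dd\nu(y_1)\cdots\dd\nu(y_n).
\end{equation}

We use two elementary facts throughout. Push-forward by a diffeomorphism preserves $L^1$ distances. Convergence of diffeomorphisms in $C^1$ near the support of $\nu\in\cD$ implies norm convergence of the push-forwards of $\nu$. The second fact follows from the first by approximating $\nu$ with continuous functions.

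Let $\cU\subset\cD$ be open and $\cC\subset\cU$ relatively closed. We say that $X$ \emph{preserves} $\cC$ if every trajectory of $\pm X$ that starts in $\cC$ and stays in $\cU$ stays in $\cC$.

\begin{lemma}\label{lem:lie}
The fields that preserve $\cC$ form a Lie algebra, closed under $C^2_{\mathrm{loc}}$ convergence of kernels. A trajectory of a time-dependent field, piecewise continuous in this topology and with values in this algebra, also cannot leave $\cC$ while it stays in $\cU$.
\end{lemma}

\begin{proof}
The product formulas for sums and commutators \cite[Ch.~4]{AMR} approximate the flows of $X+X'$ and $[X,X']$ by concatenations of flows of $\pm X$ and $\pm X'$. Gronwall's inequality gives the corresponding approximations for limits of kernels and for piecewise constant discretizations in time. In each case, the characteristics converge in $C^1$, uniformly along the whole path. The approximating paths therefore eventually lie in $\cU$, hence in $\cC$, and so does their limit.
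\end{proof}

\section{Controllability Analysis}\label{sec:control}

Fix centered densities $\rho_0,\rho^\star\in\cD$ and a number $r_0>\|\rho_0-\rho^\star\|$. Let $\cU$ be the open set of densities whose centered translate is at distance less than $r_0$ from $\rho^\star$. Consider the densities reached from $\rho_0$ by two-gain schedules without leaving $\cU$. Let $\cO$ be the closure in $\cU$ of the set of all their translates. We aim to show that $\rho^\star\in\cO$ whenever $\cA(\rho^\star)\subset\cA(\rho_0)$.

The idea is to make small parts of the swarm act as actuators for the rest. We first detach a light, distant \emph{satellite}, and use it to apply radial fields to the main body. Brackets with radial fields then let one shell act on another without reaction. Finally, thin shells store harmonics and generate their products.

\subsection{Reduction to arbitrary isotropic kernels}

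\begin{lemma}\label{lem:two}
For every isotropic kernel $K$, the field $X_K$ preserves $\cO$.
\end{lemma}

\begin{proof}
For the two kernels in \eqref{eq:gains}, the characteristics grow at most linearly and depend continuously in $C^1_{\mathrm{loc}}$ on the initial density. Solutions thus depend continuously on it in norm, so these two fields preserve $\cO$. By \eqref{eq:bracket}, bracketing with the field of the kernel $z$ replaces the profile $f(w)$ by $2wf'(w)$. Starting from $e^{-w}$, we obtain $p(w)e^{-w}$ for every polynomial $p$. These profiles are dense in $C^2_{\mathrm{loc}}$.
\end{proof}

This property does not depend on the unit of length, and a change of unit replaces the norm by an equivalent one. We may therefore assume that a given centered density is supported in $B_1$.

\subsection{Detaching a satellite}

\begin{lemma}\label{lem:sat}
Let $\nu\in\cO$ be centered and supported in $B_1$. Let $L\ge30$ and $0<\eta<1$. Then $\cO$ contains a density $(1-\epsilon)\beta+\epsilon\alpha$, with $\alpha,\beta\in\cD$, such that
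\[
0<\epsilon<\eta,\quad \|\beta-\nu\|<\eta,\quad \operatorname{supp}\beta\subset B_5,\quad \operatorname{supp}\alpha\subset B_L,\quad \alpha(B_{L/4})<\eta .
\]
\end{lemma}

\begin{proof}
All limits below are taken as an integer parameter $n$ tends to infinity. Let $\Sigma=\operatorname{supp}\nu$.

\emph{Step 1: repulsion.} Apply the kernel $|z|^{2n}z$ until the first time $t_n$ at which the support meets $\partial B_L$. This time is finite, because the second moment satisfies $\dot m_2\ge(2m_2)^{n+1}$. Up to that time, the velocity $v$ satisfies, on $B_L$,
\[
\dv v(x)=(2n+d)\int|x-y|^{2n}\dd\nu_t(y)\ge\frac nL|v(x)| .
\]
The Jacobian $J_t$ of the flow $\phi_t$ therefore obeys
\[
J_t(x)\ge e^{n|\phi_t(x)-x|/L}\quad(x\in\Sigma),\qquad \int_\Sigma J_t\dd x\le|B_L| .
\]
Hence $\phi_t$ tends to the identity in measure on $\Sigma$, uniformly for $t\le t_n$.

For $g\in L^2(\Sigma)$, the bound $J_t\ge1$ gives $\|\phi_{t\#}g\|_{L^2}\le\|g\|_{L^2}$. Since $\phi_{t\#}g\to g$ weakly, the convergence is strong. Truncating $\nu$, we obtain $\sup_{t\le t_n}\|\phi_{t\#}\nu-\nu\|\to0$. The final density $\nu'$ has positive mass outside $B_{L-1}$.

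\emph{Step 2: attraction.} Restart time at $\nu'$ and apply $K(z)=-\chi(|z|)z/|z|$. Here $\chi$ is smooth with values in $[0,1]$, positive exactly on $(3,L/2)$, and equal to $1$ on $[4,L/3]$. Attraction does not increase the integral of a convex function, so the support of the solution $\nu_t$ stays in $B_L$. Put
\[
I(t)=\iint\chi(|x-y|)\dd\nu_t\dd\nu_t,\qquad M(t)=\nu_t(\R^d\setminus B_5),\qquad \Psi(x)=(|x|-1)_+^2 .
\]
We have $\nabla\Psi(x)=2(x-Px)$, where $P$ is the projection onto $B_1$. Symmetrization gives
\[
\frac{\mathrm d}{\mathrm dt}\int\Psi\dd\nu_t\le-\iint\chi(|x-y|)\,(|x-y|-2)\dd\nu_t\dd\nu_t\le-I(t).
\]
Thus $\int_0^\infty I\dd t\le\int\Psi\dd\nu'\to0$. Since $I$ bounds the mean speed, $\sup_{t\ge0}W_1(\nu_t,\nu)\to0$.

On $5\le|x|\le L/4$, the inward radial component of $K*\nu$ is at least $2/3$. For large $n$, that of $K*\nu_t$ is at least $1/2$ at all times. Hence $M$ is nonincreasing, and every agent in $B_{L/4}$ enters $B_5$ within time $L$.

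We claim that some integer $k\ge0$ satisfies
\begin{equation}\label{eq:stop}
M((k+1)L)>(1-\eta)M(kL).
\end{equation}
Otherwise $M(t)\to0$ as $t\to\infty$, and $\int_0^\infty M\dd t\le LM(0)/\eta<1$ for large $n$. An agent outside $B_{L-2}$ does not interact with $B_5$, so its speed is at most $M(t)$. The positive mass that starts outside $B_{L-1}$ would then never enter $B_{L-2}$, a contradiction.

Take the least $k$ satisfying \eqref{eq:stop}. Then $\int_0^{kL}M\dd t\le LM(0)/\eta\to0$. Set $\epsilon=M(kL)$, so that $0<\epsilon\le M(0)\to0$. Let $\beta$ and $\alpha$ be the normalized restrictions of $\nu_{kL}$ to $B_5$ and its complement. Then
\[
\epsilon\,\alpha(B_{L/4})\le M(kL)-M((k+1)L)<\eta\epsilon .
\]

\emph{Step 3: the body is almost undistorted.} Let $\Sigma'$ be a compact subset of the interior of the convex hull of $\Sigma$. By compactness and the $W_1$ convergence above, there is $c>0$ such that, for large $n$,
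\[
\nu_t\{x'\in B_2:(x'-x)\cdot e>c\}\ge c\qquad(x\in\Sigma',\ e\in\Sp,\ t\ge0).
\]
If $y\in B_5$ and $|x-y|\ge3$, take $e=(x-y)/|x-y|$. Each $x'$ in the displayed set then satisfies $3+c\le|x'-y|\le7$, a range on which $\chi$ is bounded below. Integrating in $y$ gives
\[
\nu_t\{y:|x-y|\ge3\}\le C\,I(t)+M(t)\qquad(x\in\Sigma').
\]
It follows that $\int_0^{kL}\|K*\nu_t\|_{C^1(\Sigma')}\dd t\to0$.

Up to time $kL$, the flow thus tends to the identity in $C^1$ on every such compact set. These sets exhaust $\nu$, because the boundary of a convex set has measure zero. Hence $\sup_{t\le kL}\|\nu_t-\nu\|\to0$. For large $n$, both stages stay in $\cU$, and Lemma~\ref{lem:two} gives $\nu_{kL}\in\cO$.
\end{proof}

\subsection{Synthesis of radial fields}

For an isotropic kernel $Q$, define the center $c_Q(\nu)=\bar\nu+(Q*\nu)(\bar\nu)$.

\begin{lemma}\label{lem:radial}
Let $U_t,Q_t$ be isotropic kernels, supported in a fixed ball and piecewise continuous in time with values in $C^2$. A trajectory of
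\begin{equation}\label{eq:radial}
\dot x=U_t\big(x-c_{Q_t}(\nu_t)\big)
\end{equation}
that starts in $\cO$ and stays in $\cU$ stays in $\cO$.
\end{lemma}

\begin{proof}
By discretization in time, we may take $U$ and $Q$ constant on $[0,T]$. We may also take $\nu_0$ centered and supported in $B_1$. Put $R=7+2T\sup|U|$. The flow $\psi_t$ of \eqref{eq:radial} satisfies $\psi_t(B_5)\subset\bar\nu_t+B_{R-2}$.

In the first three steps, $\beta$ is an arbitrary centered probability measure on $B_R$, and all bounds are uniform in $\beta$. Fix $0<\delta<1$. Choose polynomial isotropic kernels $\tilde U,\tilde Q$ such that $\tilde U(\cdot-c_{\tilde Q}(\beta))$ is within $\delta$ of $U(\cdot-c_Q(\beta))$ in $C^1(B_R)$ for every such $\beta$.

\emph{Step 1: an algebraic identity.} Consider pairs $(w(y),\Phi(x,y))$ of $\R^d$-valued functions, with the bracket
\begin{equation}\label{eq:pairs}
[(w,\Phi),(w',\Phi')]=\big(Dw'\,w-Dw\,w',\ D_y\Phi'\,w-D_y\Phi\,w'\big).
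\end{equation}
To a kernel $K$ we attach $\xi_K=\big((K*\beta)(y),K(x-y)\big)$. Its entries are the velocity of a satellite at $y$ and the action of that satellite on the body at $x$. The pairs $(0,a(y)+b(y)x)$, with $b$ scalar, form an ideal, and $\equiv$ denotes equality modulo this ideal. The kernel $z$ gives $\xi_z\equiv(y,0)$.

For $c\in\R^d$, the operator $\ad(y-c,0)$ has eigenvalue $j$ on pairs whose entries are homogeneous in $y-c$ of degrees $j+1$ and $j$. Let $\pi_j$ be the Lagrange interpolation polynomials on the nodes $-1,0,\dots,n$, where $n$ bounds the degrees of $\tilde U$ and $\tilde Q$. With $c=(\tilde Q*\beta)(0)=c_{\tilde Q}(\beta)$, we obtain
\[
\xi':=\xi_z-\pi_{-1}(\ad\xi_z)\,\xi_{\tilde Q}\equiv(y-c,0),
\]
and consequently
\begin{equation}\label{eq:extract}
\pi_0(\ad\xi')\,\xi_{\tilde U}\equiv\big(A(y-c),\ \tilde U(x-c)\big),\qquad A=D(\tilde U*\beta)(c).
\end{equation}
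The Lie expression on the left does not depend on $\beta$. It produces the required field on the body, wherever the satellite is.

\emph{Step 2: a weak trap.} Let $K^\delta(z)=-\delta\log(|z|/L)\,z$, with $L$ to be chosen. For $|y|\ge4R$,
\[
K^\delta(x-y)=-\delta\log(|y|/L)\,(x-y)+O(\delta R)\quad\text{in }C^1_x(B_R),
\]
with a constant that depends only on $d$. Let $(w,\Phi)$ be the sum of $\xi_{K^\delta}$ and the left side of \eqref{eq:extract}. For $|y|\ge4R$, we have
\begin{gather}
|w(y)+\delta\log(|y|/L)\,y|\le C_1|y|,\label{eq:w}\\
\Phi(x,y)=U(x-c_Q(\beta))+a(y)+b(y)x+O(\delta R)\quad\text{in }C^1_x(B_R).\label{eq:Phi}
\end{gather}
Here $C_1\ge1$ is independent of $L$, and $a,b$ are smooth in $y$ and polynomial in the moments of $\beta$. Set
\[
\kappa=e^{(C_1+1)/\delta},\qquad L=4R\kappa,\qquad \Omega=\{L/\kappa\le|y|\le L\kappa\}.
\]
By \eqref{eq:w}, $w$ points into $\Omega$ on both boundary spheres, with normal component at least $|y|$. From now on, $C_\delta$ denotes constants that may depend on all the choices made so far, but not on $\epsilon$ or $\eta$.

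\emph{Step 3: realization by fields.} Multiply the four kernels $z,\tilde Q,\tilde U,K^\delta$ by a compactly supported radial cutoff that vanishes on $B_{2R}$ and equals $1$ for $3R\le|z|\le L\kappa+R$. Form the same Lie expression as for $(w,\Phi)$, now with the fields of these four kernels. The result $Y$ preserves $\cO$ and commutes with translations. Its kernels are bounded with all their derivatives.

All fields in this expression have kernels that vanish when every argument lies in $B_R$. To a field $X$ with this property, attach the pair
\[
w_X=X[\beta],\qquad \Phi_X(x,y)=\frac{\mathrm d}{\mathrm d\epsilon}\Big|_{\epsilon=0}X[(1-\epsilon)\beta+\epsilon\delta_y](x),\quad x\in B_R .
\]
This map takes the bracket of fields to \eqref{eq:pairs}. Indeed, at $\nu=\beta$ only the term $i=0$ of \eqref{eq:bracket} survives. For the second entry, exactly one integration variable is replaced by $y$. A product in \eqref{eq:bracket} vanishes unless both of its factors contain that variable. The variable must therefore be $y_i$ with $i\ge1$, and the sum equals $D_y\Phi_{X'}\,w_X$. It follows that $(w_Y,\Phi_Y)=(w,\Phi)$ for $x\in B_R$ and $y\in\Omega$.

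Now let $\mu=(1-\epsilon)\beta+\epsilon(\alpha'+\alpha'')$ be a probability measure, where $\alpha'$ is supported in $\Omega$, $\alpha''$ has mass less than $\eta$, and $\epsilon<\eta$. Expanding in $\epsilon$ gives
\begin{equation}\label{eq:expand}
\sup_\Omega|Y[\mu]-w|\le C_\delta\epsilon,\qquad
\Big\|\epsilon^{-1}Y[\mu]-\int\Phi(\cdot,y)\dd\alpha'(y)\Big\|_{C^1(B_R)}\le C_\delta\eta .
\end{equation}

\emph{Step 4: the motion.} Start from the density given by Lemma~\ref{lem:sat} for $\nu_0$. Let $\alpha''$ be the part of $\alpha$ in $B_{L/4}$, and $\alpha'$ the rest. Choose a compactly supported isotropic kernel $K^0$ equal to $z$ on $B_{2R}$. Transport all three parts by
\[
\epsilon^{-1}Y-\theta(t)X_{K^0},\qquad \theta(t)=\int b(y-\bar\beta_t)\dd\alpha'_t(y),
\]
where $b$ is computed for the centered translate of $\beta_t$. This is a locally Lipschitz equation for the characteristics $\phi_t$. Consider the maximal subinterval of $[0,T]$ starting at $0$ on which
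\begin{equation}\label{eq:boot}
\phi_t(B_5)\subset\bar\beta_t+B_R,\qquad \operatorname{supp}\alpha'_t\subset\bar\beta_t+\Omega .
\end{equation}
Both inclusions are strict initially.

On $\bar\beta_t+B_R$, the field $X_{K^0}$ equals $x-\bar\beta_t+O(\epsilon)$. By \eqref{eq:Phi} and \eqref{eq:expand}, the velocity on this ball is
\[
U(x-c_Q(\beta_t))+a_t+e_t(x),\qquad |a_t|\le C_\delta,\quad \|e_t\|_{C^1}\le C\delta R+C_\delta\eta,
\]
with $a_t$ independent of $x$. The agents of $\alpha'_t$ move relative to $\bar\beta_t$ with velocity $\epsilon^{-1}w$, up to an error bounded by $C_\delta$. For small $\eta$, they cannot reach the boundary of $\bar\beta_t+\Omega$.

The center $c_Q$ is Lipschitz in $W_1$ and commutes with translations. Gronwall's inequality therefore gives
\[
\Big\|\phi_t-\int_0^ta_s\dd s-\psi_t\Big\|_{C^1(B_5)}\le C'(\delta R+C_\delta\eta),
\]
where $C'$ depends only on $d,U,Q,T$. For small $\delta$ and then small $\eta$, \eqref{eq:boot} thus holds on all of $[0,T]$.

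The satellite contributes at most $C_\delta\eta$ to the norm. Indeed, $\alpha'_t$ stays in a ball of radius $C_\delta$, while the remaining mass is less than $\epsilon\eta$ and travels at most $C_\delta/\epsilon$. Let $\eta\to0$ and then $\delta\to0$. Up to translations, the constructed paths converge uniformly in norm to $\nu_t$. They eventually lie in $\cU$, hence in $\cO$ by Lemma~\ref{lem:lie}. Thus $\nu_t\in\cO$.
\end{proof}

The center in \eqref{eq:radial} depends on the density. We next attach it to a single agent. In the frame of that agent, the relevant fields are
\begin{equation}\label{eq:pinned}
U(x)\qquad\text{and}\qquad P_K[\nu](x)=\int\big(K(x-y)+K(y)\big)\dd\nu(y),
\end{equation}
with $U,K$ isotropic and compactly supported. Let $\cO'$ be the closure in $\cU$ of the densities reached from $\rho_0$ by finitely many flows of these fields, without leaving $\cU$. By continuous dependence and Lemma~\ref{lem:lie}, the fields \eqref{eq:pinned} preserve $\cO'$, even without the restriction on supports.

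\begin{lemma}\label{lem:pin}
$\cO'\subset\cO$.
\end{lemma}

\begin{proof}
Fix a finite sequence of flows of \eqref{eq:pinned} whose path from $\rho_0$ stays in $\cU$. Up to translation, this path is generated by the velocities $U(x-a_t)$ and $K*\nu_t$, where $a_t$ is a marker that starts at $0$ and moves with the flow.

We first give the marker a small mass $m<1/4$. Choose $r$ with $\rho_0(B_r)=m$, and $r'\in(r/2,r)$. Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $[0,r']$ and $0$ on $[r,\infty)$. Use \eqref{eq:radial} with $Q=0$ and $U_t(z)=-2\chi(e^t|z|)z$.

While the ball $\bar\nu_t+B_{re^{-t}}$ has mass less than $1/2$, its center moves more slowly than its radius shrinks. These balls are then nested, so their mass is at most $m$. By continuity, this holds for all time. Hence the mass outside $B_r$ never moves, and the barycenter has speed at most $2mre^{-t}$. Since $2mr<r'$, agents that start in $B_{r'}$ remain within $r'e^{-t}$ of the barycenter.

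This path stays within $2m(1+r)$ of $\rho_0$, and so in $\cU$ for small $m$. Letting $r'\to r$ and $t\to\infty$ along a subsequence, Lemma~\ref{lem:radial} gives densities $\mu^j\in\cO$ with a common bounded support such that
\[
\|\mu^j-\rho_0\|\le2m(1+r),\qquad \mu^j\to\mu:=\rho_0\mathbf 1_{\R^d\setminus B_r}+m\delta_a\ \text{in }W_1,\qquad |a|\le2mr .
\]

Next, run the fixed sequence from $\mu$, with the atom $a_t$ as marker, but replace $U(x-a_t)$ by $U(x-c_{Q_t}(\mu_t))$, where
\[
Q_t(z)=-\frac1m\,\zeta\Big(\frac{|z|^2-|a_t-\bar\mu_t|^2}{\theta}\Big)z,\qquad \zeta\in C_c^\infty(\R),\quad\zeta(0)=1 .
\]
For each $\theta>0$, this equation is well posed. The atom contributes exactly $a_t-\bar\mu_t$ to $(Q_t*\mu_t)(\bar\mu_t)$. The rest comes from a shell whose volume tends to zero uniformly with $\theta$. The velocities have $C^1$ bounds independent of $\theta$, so the absolutely continuous parts of $\mu_t$ are uniformly integrable and have uniformly bounded supports. Therefore $c_{Q_t}(\mu_t)-a_t\to0$ uniformly as $\theta\to0$.

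Finally, record $Q_t$ as a function of time and apply the same controls to $\mu^j$. Let $j\to\infty$, then $\theta\to0$, then $m\to0$. By Gronwall's inequality, the characteristics converge in $C^1_{\mathrm{loc}}$ to those of the system with a massless marker. The densities thus converge in norm, uniformly in time, to translates of the fixed path. By Lemmas~\ref{lem:two} and~\ref{lem:radial}, they eventually lie in $\cO$, which proves the claim.
\end{proof}

\subsection{One-way interactions between shells}

Write $x=r\omega$. The notation $g(r)\nabla_\Sp H$ stands for the motion $\dot r=0$, $\dot\omega=g(r)\nabla_\Sp H(\omega)$.

\begin{lemma}\label{lem:shell}
If $g,h\in C_c^\infty(0,\infty)$ have disjoint supports, then the field $g(r)\nabla_\Sp H_{l,h}[\nu]$ preserves $\cO'$ for every $l$.
\end{lemma}

\begin{proof}
Use the coordinates $x=e^s\omega$ and $y=e^{s'}\omega'$, and put $\tau=\omega\cdot\omega'$. The kernel of $P_K$ has the form $a\,\partial_s+b\,\nabla_\omega\tau$, where $a$ and $b$ are functions of $(s,s',\tau)$. For $K(z)=|z|^{2n}z$,
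\begin{equation}\label{eq:b}
b=\frac{|y|}{|x|}\big(|y|^{2n}-|x-y|^{2n}\big).
\end{equation}
Let $\cL_g$ denote the bracket with the radial field $g(s)\partial_s$. It acts on both $a$ and $b$ by $g(s)\partial_s+g(s')\partial_{s'}$, with the additional term $-g'(s)a$ in the first component.

\emph{Step 1: removal of radial components.} Let $I,J$ be disjoint open intervals, $g\in C_c^\infty(I)$, and $h\in C_c^\infty(J)$. The kernel of $\cL_g\cL_hP_K$ is supported in $(I\times J)\cup(J\times I)$. Denote its components on the two pieces by $(a_1,b_1)$ and $(a_2,b_2)$. We regard all four as functions of $s\in I$, $s'\in J$, and $\tau$.

On such kernels, any $\cL_\gamma$ with $\gamma\in C_c^\infty(I)$ acts as $\gamma\partial_s-\lambda\gamma'$. Here $\lambda=1$ for $a_1$, and $\lambda=0$ for the other three components. If $\chi\in C_c^\infty(I)$ equals $1$ near the support of $\gamma$, direct expansion gives
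\[
\cL_\gamma\cL_{s\chi}-\cL_{s\gamma}\cL_\chi-\cL_\gamma=(\lambda^2+\lambda)\,\gamma' .
\]
Choosing $\gamma'=1/2$ on the support of $g$, we isolate $a_1$ and subtract it. We remove $a_2$ in the same way, using $J$.

Let $\mathcal B$ be the space of compactly supported pairs $(b_1,b_2)$ whose purely angular field preserves $\cO'$. Let $\mathbf b$ be the pair formed by \eqref{eq:b} on the two pieces. We have shown that $gh\,\partial_s\partial_{s'}\mathbf b\in\mathcal B$ for all $g,h$. Applying further operators $\cL_\gamma$ with nested supports gives
\begin{equation}\label{eq:derivs}
g(s)h(s')\,\partial_s^k\partial_{s'}\mathbf b\in\mathcal B\qquad(k\ge1).
\end{equation}

\emph{Step 2: removal of the reaction.} Define $p_{n,i}(\tau)$ by $(1-2\tau z+z^2)^n=\sum_ip_{n,i}(\tau)z^i$. Up to terms that depend on only one of $s$ and $s'$,
\[
\mathbf b=-\sum_{i=1}^{2n-1}e^{is+(2n-i)s'}\,(p_{n,i+1},\,p_{n,i-1}).
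\]
Let $\mathcal W$ be the space of pairs $\mathbf p$ of polynomials in $\tau$ such that $gh\,\mathbf p\in\mathcal B$ for all $g,h$. Inverting a Vandermonde matrix in \eqref{eq:derivs}, and absorbing exponentials into $g$ and $h$, gives
\[
(p_{n,i+1},\,p_{n,i-1})\in\mathcal W\qquad(1\le i\le2n-1).
\]
For fixed $i$, this pair is a polynomial in $n$, so each of its coefficients belongs to $\mathcal W$.

The polynomial $p_{n,j}$ has degree $j$ in $n$, with leading coefficient $(-2\tau)^j/j!$. Hence $(\tau^j,0)\in\mathcal W$ for $j\ge2$. The pairs for $i=1$ and $i=2$ are
\[
\big(n+2n(n-1)\tau^2,\ 1\big),\qquad \Big(-2n(n-1)\tau-8\tbinom n3\tau^3,\ -2n\tau\Big).
\]
The coefficient of $n$ in the first and of $n^2$ in the second now give $(1,0),(\tau,0)\in\mathcal W$. Thus $(Z_l',0)\in\mathcal W$, which is the assertion for supports in disjoint intervals. A partition of unity gives the general case.
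\end{proof}

\subsection{Generation of the algebra}

Thin shells carry all the harmonics of a density $\nu\in\cD$. Indeed, by a partition of unity, $E_l(\nu)$ is spanned by the $H_{l,h}[\nu]$ with $h$ supported in arbitrarily short intervals, and a basis needs at most $\dim\mathcal H_l$ of them. For each $n$, the spaces $E_0(\nu),\dots,E_n(\nu)$ are therefore generated by functions $h$ supported in a compact set of radii that has a neighborhood of arbitrarily small $\nu$-mass.

We say that a graded space $V$ is \emph{stored at} $\nu\in\cU$ if the following holds for each $n$. There are $\nu_j\in\cO'$ with $\nu_j\to\nu$ such that every $H\in V_l$, $l\le n$, is a limit of elements of $E_l(\nu_j)$. In particular, $\nu\in\cO'$.

A \emph{$V$-flow} is the flow $\Phi_t$, $0\le t\le1$, of a system
\begin{equation}\label{eq:Vflow}
\dot r=u(t,r),\qquad \dot\omega=\sum_ig_i(t,r)\nabla_\Sp H_i(\omega),
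\end{equation}
with finitely many harmonics $H_i\in V$. The coefficients are smooth apart from finitely many jumps in time, and vanish outside a compact set of positive radii.

\begin{lemma}\label{lem:store}
Suppose that $V$ is stored at $\rho_0$, and that a $V$-flow satisfies $\Phi_{t\#}\rho_0\in\cU$ for all $t$. Then $V$ is stored at $\Phi_{1\#}\rho_0$.
\end{lemma}

\begin{proof}
Take $n$ at least as large as the degrees of the $H_i$, and let $\nu_j$ be the corresponding sequence. Choose harmonics $H_{i,j}$ of $\nu_j$ converging to $H_i$. Let $T_j$ be a compact set of radii that generates $E_0(\nu_j),\dots,E_n(\nu_j)$, with a neighborhood $T_j'$ of mass less than $1/j$. Let $\zeta_j$ be smooth, equal to $0$ near $T_j$ and to $1$ outside $T_j'$. Write $\psi_t$ for the flow of $u$.

Move $\nu_j$ by \eqref{eq:Vflow}, with $H_i$ replaced by $H_{i,j}$ and $g_i$ multiplied by $\zeta_j\circ\psi_t^{-1}$. Agents that start at radii in $T_j$ keep their directions. For $h$ supported in $T_j$, the resulting path $\nu_{j,t}$ thus satisfies
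\[
H_{l,h\circ\psi_t^{-1}}[\nu_{j,t}]=H_{l,h}[\nu_j].
\]
This has two consequences. The path is a trajectory of a time-dependent sum of radial fields and fields from Lemma~\ref{lem:shell}. Moreover, $E_l(\nu_{j,1})\supset E_l(\nu_j)$ for $l\le n$.

Without the cutoff, the flows converge to $\Phi_t$ in $C^1$. The cutoff affects mass less than $1/j$, inside a fixed ball. Hence $\nu_{j,t}\to\Phi_{t\#}\rho_0$ uniformly in time. Lemma~\ref{lem:lie} gives $\nu_{j,1}\in\cO'$ for large $j$.
\end{proof}

\begin{lemma}\label{lem:alg}
The algebra $\cA(\rho_0)$ is stored at $\rho_0$.
\end{lemma}

\begin{proof}
The space $\bigoplus_lE_l(\rho_0)$ is stored at $\rho_0$. The union of a chain of stored spaces is stored, since each $\mathcal H_l$ is finite-dimensional. Let $V$ be a maximal graded space stored at $\rho_0$ that contains all the $E_l(\rho_0)$. It suffices to show that $V$ is closed under products. Let $\mathcal G$ be the group of diffeomorphisms of $\Sp$ generated by the flows of $\nabla_\Sp H$, $H\in V$. It acts on $\R^d$ sphere by sphere.

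\emph{Step 1: $E_l(\Phi_\#\rho_0)\subset V$ for every $\Phi\in\mathcal G$.} Write an element of this space as $H'=H_{l,h}[\Phi_\#\rho_0]$, with $h$ supported in thin shells. Multiply the vector fields that generate $\Phi$ by a cutoff $g(r)$, equal to $1$ on the support of $h$ and supported in shells of small mass. This gives a $V$-flow whose path stays arbitrarily close to $\rho_0$, and whose endpoint $\nu$ satisfies $H_{l,h}[\nu]=H'$.

By Lemma~\ref{lem:store} and the continuity of $H_{l,h}$, the space $V+\R H'$ is stored at $\nu$. Letting the shells shrink, a diagonal argument shows that it is stored at $\rho_0$. Maximality gives $H'\in V$.

\emph{Step 2: the uniform measure is in the orbit closure.} Let $\alpha\ll\sigma$ be the angular marginal of $\rho_0$, and let $\mathcal M$ be the weak closure of its $\mathcal G$-orbit. This set is compact and $\mathcal G$-invariant. By Step 1, all harmonic components of each measure in $\mathcal M$ lie in $V$.

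Let $e_i$ be an orthonormal basis of $V_1\oplus\dots\oplus V_n$, with $\Delta_\Sp e_i=-\lambda_ie_i$ and $\lambda_i>0$. Transport $\alpha$ by
\[
\dot\omega=-\sum_i\Big(\int e_i\dd\alpha_t\Big)\nabla_\Sp e_i(\omega).
\]
Discretization in time shows that $\alpha_t\in\mathcal M$. The Jacobian $J_t$ of this flow satisfies
\begin{equation}\label{eq:entropy}
\frac{\mathrm d}{\mathrm dt}\int\log J_t\dd\alpha=\sum_i\lambda_i\Big(\int e_i\dd\alpha_t\Big)^2 .
\end{equation}
We also have $\log J_t\le Ct$ and $\int J_t\dd\sigma=1$, so $\sigma\{J_t>t\}\le1/t$. Since $\alpha\ll\sigma$,
\[
\int\log J_t\dd\alpha\le\log t+Ct\,\alpha\{J_t>t\}=o(t).
\]
The right side of \eqref{eq:entropy} thus has lower limit zero. Hence $\mathcal M$ contains a measure whose harmonics of degrees $1,\dots,n$ vanish. Letting $n\to\infty$ gives $\sigma\in\mathcal M$.

\emph{Step 3: products.} Let $H,H'\in V$. Push $\sigma$ forward by the flow of $\nabla_\Sp H$ and then by that of $\nabla_\Sp H'$, and differentiate in both times at zero. This shows that the polynomial $\dv_\Sp(\Delta_\Sp H\,\nabla_\Sp H')$ lies in $V$. Since $V=\R+\Delta_\Sp V$, we get $\dv_\Sp(H\nabla_\Sp H')\in V$ for all $H,H'\in V$. Adding the expression with $H$ and $H'$ exchanged gives $\Delta_\Sp(HH')\in V$, and so $HH'\in V$.
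\end{proof}

\subsection{Classification of the targets}

\begin{theorem}\label{thm:main}
Let $d\ge2$, and let $\rho_0,\rho^\star$ be compactly supported probability densities on $\R^d$, with $\rho_0$ centered. The following are equivalent.
\begin{enumerate}
\item[(a)] The target $\rho^\star$ is centered, and $\cA(\rho^\star)\subset\cA(\rho_0)$.
\item[(b)] For every $\varepsilon>0$, some schedule gives $\|\rho_T-\rho^\star\|<\varepsilon$ at some time $T$.
\item[(c)] Some two-gain schedule \eqref{eq:gains} gives $\|\rho_t-\rho^\star\|\to0$ as $t\to\infty$.
\end{enumerate}
When they hold and $r_0>\|\rho_0-\rho^\star\|$, the schedule in (c) can be chosen so that $\|\rho_t-\rho^\star\|<r_0$ for all $t$.
\end{theorem}

\begin{proof}
Clearly (c) implies (b). Both conditions in (a) are closed under norm limits, so (b) implies (a) by Proposition~\ref{prop:cons} and conservation of the barycenter.

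Assume (a), and put $V=\cA(\rho_0)$. Write densities with respect to $\mathrm dr\dd\sigma$, and fix $b$ such that both supports lie in $B_b$. We approximate $\rho_0$ and $\rho^\star$ in $L^1$ by probability densities $p_0,p_1$ supported on a common annulus $[a,b]\times\Sp$, $a>0$. We require them to be smooth and positive on the annulus, with $p_i(r,\cdot)$ in a fixed finite-dimensional subspace of $V$. To construct them, discard small radii, apply the heat semigroup on $\Sp$, and mollify in $r$. Then add a small constant on the annulus, truncate the harmonic expansion, and normalize.

Following Moser \cite{Moser}, set
\[
p_t=(1-t)p_0+tp_1,\qquad m_t(r)=\int p_t\dd\sigma,\qquad u(t,r)=-\frac1{m_t(r)}\int_a^r(m_1-m_0).
\]
The function $u$ vanishes at $a$ and $b$. For each $(t,r)$, the right side of
\begin{equation}\label{eq:moser}
\dv_\Sp(p_t\nabla_\Sp w)=-\partial_tp_t-\partial_r(up_t)
\end{equation}
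lies in $V$ and has mean zero. Equation \eqref{eq:moser} therefore has a unique solution of mean zero, smooth in $(t,r,\omega)$. By \eqref{eq:gamma}, the projection $\Pi$ commutes with the operator on the left, so $\Pi w=w$. The motion $\dot r=u$, $\dot\omega=\nabla_\Sp w$ preserves the annulus and carries $p_0$ to $p_t$.

The harmonic expansion of $w$ has all its terms in $V$ and converges with all derivatives. Truncate it, and extend its coefficients and $u$ smoothly with support in $[a/2,b+1]$. We obtain a $V$-flow for which $\Phi_{t\#}p_0$ is arbitrarily close to $p_t$, uniformly in $t$.

This flow preserves $L^1$ distances and the ball $B_{b+1}$. Hence $\Phi_{t\#}\rho_0$ can be made uniformly close in norm to $(1-t)\rho_0+t\rho^\star$. This segment is a compact subset of $\cU$. Lemmas~\ref{lem:store}, \ref{lem:alg}, and~\ref{lem:pin} now give $\rho^\star\in\cO'\subset\cO$.

Densities reached from $\rho_0$ are centered, and centering is continuous. By the definition of $\cO$, a two-gain schedule therefore keeps the error below $r_0$ and brings it below $r_0/2$. After rescaling, it takes unit time. By Proposition~\ref{prop:cons}, condition (a) holds with the endpoint in place of $\rho_0$. Repeating the construction with $r_0/2,r_0/4,\dots$ proves (c) and the last assertion.
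\end{proof}

\section{Results}\label{sec:results}

We now make condition (a) explicit. Throughout, $\rho_0\in\cD$ is centered, $V=\cA(\rho_0)$, and $G\subset O(d)$ is the group of orthogonal maps that preserve $\rho_0$. The invariants of an orthogonal map form a Laplacian algebra, so $G$ is also the group of orthogonal maps that fix every element of $V$.

\subsection{A rank condition}

\begin{corollary}
Let $\mathbf M=\int xx^{\mathrm T}\rho_0\dd x$ and $\mathbf b=\int|x|^2x\,\rho_0\dd x$. If
\begin{equation}\label{eq:kalman}
\operatorname{rank}\begin{bmatrix}\mathbf b&\mathbf M\mathbf b&\cdots&\mathbf M^{d-1}\mathbf b\end{bmatrix}=d,
\end{equation}
then \eqref{eq:goal} can be achieved for every centered $\rho^\star\in\cD$. Condition \eqref{eq:kalman} is open and dense among centered densities supported in a given ball $B_r$.
\end{corollary}

\begin{proof}
The algebra $V$ contains $\mathbf b\cdot\omega$ and $q=\omega^{\mathrm T}\mathbf M\omega$. For any vector $v$,
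\[
\nabla_\Sp q\cdot\nabla_\Sp(v\cdot\omega)=2(\mathbf Mv)\cdot\omega-2q\,(v\cdot\omega).
\]
By \eqref{eq:gamma} and \eqref{eq:kalman}, $V$ contains all linear functions, and hence all polynomials.

On densities supported in $B_r$, the determinant in \eqref{eq:kalman} is continuous, and it is polynomial along segments. It is nonzero for a product of centered one-dimensional densities with distinct variances and nonzero third moments. This proves the last claim.
\end{proof}

\subsection{Swarms in the plane and in space}

\begin{corollary}
Let $d\in\{2,3\}$ and $\rho^\star\in\cD$. Then \eqref{eq:goal} can be achieved if and only if $\rho^\star$ is centered and $G$-invariant.
\end{corollary}

\begin{proof}
We show that $V$ consists of all $G$-invariant polynomials on $\Sp$. Let $k$ be the largest dimension spanned at a point by gradients of elements of $V$. If $k=0$, then $V=\R$ and $G=O(d)$.

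Suppose that $k=d-1$; this case is a version of \cite[Theorem~B]{MR}. The points where the gradients span the tangent space form an open $G$-invariant set $\Sp'$ of full measure. Let $\omega\in\Sp'$, and suppose that $V$ does not separate $\omega$ from $\omega'$. Choose local coordinates $H_1,\dots,H_k\in V$ at $\omega$. The entries of their Gram matrix $\Gamma=(\nabla_\Sp H_i\cdot\nabla_\Sp H_j)$ lie in $V$, so the $H_i$ are also coordinates at $\omega'$. Moreover,
\[
\frac{\partial}{\partial H_i}=\sum_j(\Gamma^{-1})_{ij}\,\nabla_\Sp H_j\cdot\nabla_\Sp
\]
preserves the algebra $V[1/\det\Gamma]$. Each element of $V$ thus has the same Taylor series in these coordinates at the two points.

By analyticity, the local map that matches the coordinates fixes every element of $V$. In particular, it preserves the inverse metric $\Gamma$. It therefore extends to an element of $G$ taking $\omega$ to $\omega'$. By the Stone--Weierstrass theorem, the uniform closure of $V$ contains every continuous $G$-invariant function that vanishes outside $\Sp'$. Thus $V$ is dense among the invariant functions in $L^2(\sigma)$. Being graded, it contains all invariant harmonics.

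The remaining case is $d=3$, $k=1$. Take a nonconstant $H\in V$. Near a regular point of $H$, every element of $V$ is a function of $H$, including $|\nabla_\Sp H|^2$ and $\Delta_\Sp H$. The level curves are therefore parallel and have constant geodesic curvature, so they are arcs of coaxial circles. By analyticity, $V$ is spanned by Legendre polynomials $P_l$ about one axis.

The product $P_lP_m$ contains $P_j$ with a positive coefficient whenever $|l-m|\le j\le l+m$ and $l+m-j$ is even \cite[Sec.~6.8]{AAR}. Hence $V$ is spanned either by all the $P_l$ or by all the even ones. These are the invariants of $O(2)$ and of $O(2)\times O(1)$, respectively.
\end{proof}

\subsection{An obstruction beyond symmetry}

\begin{corollary}
For $d=16$, there is a centered $\rho_0\in\cD$ with $G=\{\pm I\}$ such that every target in $\cD$ for which \eqref{eq:goal} can be achieved has a covariance matrix with at most two distinct eigenvalues.
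\end{corollary}

\begin{proof}
There are symmetric $16\times16$ matrices $S_0,\dots,S_8$ with $S_iS_j+S_jS_i=2\delta_{ij}I$ \cite{FKM,Radeschi}. Their products span all real $16\times16$ matrices \cite[Ch.~I, Sec.~4]{LM}. The quadratic forms $q_i=x^{\mathrm T}S_ix$ satisfy
\[
\Delta q_i=0,\qquad \nabla q_i\cdot\nabla q_j=4\delta_{ij}|x|^2 .
\]
Thus $\R[|x|^2,q_0,\dots,q_8]$ is invariant under $\Delta$. It contains the harmonic components of its elements, since these are obtained by applying $\Delta$ and multiplying by $|x|^2$. Its restriction to $\Sp$ is therefore a Laplacian algebra whose harmonics of degree two are spanned by the $q_i$.

Let $\rho_0$ be proportional to $2+q_i(x/|x|)$ on the shell $i<|x|<i+1$, for $i=0,\dots,8$, and zero elsewhere. It is centered and generates this algebra. Each element of $G$ commutes with all the $S_i$, so $G=\{\pm I\}$. A target satisfying (a) has covariance $cI+\sum_ic_iS_i$. Since $(\sum_ic_iS_i)^2$ is scalar, there are at most two eigenvalues.
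\end{proof}

For example, the uniform density on a centered ellipsoid with at least three different axis lengths has every symmetry of this $\rho_0$, but cannot be approached.

\subsection{Finite agent populations}

Suppose that (a) holds, and fix $\varepsilon>0$. Theorem~\ref{thm:main} gives a two-gain schedule and a time $T$ with $W_1(\rho_T,\rho^\star)<\varepsilon$. If $\mu^N_t$ is the empirical measure of the agents in \eqref{eq:pde} under this schedule, the stability estimate of \cite{Dobrushin} gives
\[
W_1(\mu^N_T,\rho^\star)\le\varepsilon+C\,W_1(\mu_0^N,\rho_0).
\]
The constant depends on the schedule, but not on $N$. The same two signals therefore serve every population that samples $\rho_0$ accurately enough.

\section{Conclusion}\label{sec:end}

For compactly supported densities in $\R^d$, $d\ge2$, the barycenter and one Laplacian algebra determine which targets can be approached by tuning a central force. In the plane and in space, a density with no orthogonal symmetry about its barycenter can be driven toward any such target with the same barycenter, using two scalar gains.

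The result is qualitative. The gains are open-loop and depend on both densities. We obtain no bound on their size or switching rate, on the range of the forces, or on the distance traveled by small fractions of the mass. The proof uses absolute continuity and time reversibility, and does not cover diffusion. Estimates of the control cost, and feedback laws that tolerate noise, remain open.

\begin{thebibliography}{99}
\bibitem{Maffettone} G. C. Maffettone, A. Boldini, M. di Bernardo, and M. Porfiri, ``Continuification control of large-scale multiagent systems in a ring,'' \emph{IEEE Control Syst. Lett.}, vol.~7, 2023.
\bibitem{Duprez} M. Duprez, M. Morancey, and F. Rossi, ``Approximate and exact controllability of the continuity equation with a localized vector field,'' \emph{SIAM J. Control Optim.}, vol.~57, 2019.
\bibitem{ZB} M. Zkhary and A. Boldini, ``Density control of large-scale multi-agent systems via tuning of agent interactions,'' arXiv:2610.32778, 2026.
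\bibitem{Torquato} S. Torquato, ``Inverse optimization techniques for targeted self-assembly,'' \emph{Soft Matter}, vol.~5, 2009.
\bibitem{AL} A. Agrachev and C. Letrouit, ``Generic controllability of equivariant systems and applications to particle systems and neural networks,'' arXiv:2404.08289, 2024.
\bibitem{GPS} E. Goncharova, N. Pogodaev, and M. Staritsyn, ``Local projected controllability of nonlocal continuity equations,'' arXiv:2610.22550, 2026.
\bibitem{MR} R. A. E. Mendes and M. Radeschi, ``Laplacian algebras, manifold submetries, and the inverse invariant theory problem,'' \emph{Geom. Funct. Anal.}, vol.~30, 2020.
\bibitem{FKM} D. Ferus, H. Karcher, and H.-F. M\"unzner, ``Cliffordalgebren und neue isoparametrische Hyperfl\"achen,'' \emph{Math. Z.}, vol.~177, 1981.
\bibitem{Radeschi} M. Radeschi, ``Clifford algebras and new singular Riemannian foliations in spheres,'' \emph{Geom. Funct. Anal.}, vol.~24, 2014.
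\bibitem{AS} A. Agrachev and A. Sarychev, ``Navier--Stokes equations: controllability by means of low modes forcing,'' \emph{J. Math. Fluid Mech.}, vol.~7, 2005.
\bibitem{BHPT} V. Boulard, A. Hayat, B. Piccoli, and E. Tr\'elat, ``Lie--Lions brackets of nonlocal vector fields,'' arXiv:2611.12108, 2026.
\bibitem{Moser} J. Moser, ``On the volume elements on a manifold,'' \emph{Trans. Amer. Math. Soc.}, vol.~120, 1965.
\bibitem{Dobrushin} R. L. Dobrushin, ``Vlasov equations,'' \emph{Funct. Anal. Appl.}, vol.~13, 1979.
\bibitem{SW} E. M. Stein and G. Weiss, \emph{Introduction to Fourier Analysis on Euclidean Spaces}. Princeton Univ. Press, 1971.
\bibitem{AMR} R. Abraham, J. E. Marsden, and T. Ratiu, \emph{Manifolds, Tensor Analysis, and Applications}, 2nd ed. Springer, 1988.
\bibitem{AAR} G. E. Andrews, R. Askey, and R. Roy, \emph{Special Functions}. Cambridge Univ. Press, 1999.
\bibitem{LM} H. B. Lawson and M.-L. Michelsohn, \emph{Spin Geometry}. Princeton Univ. Press, 1989.
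\end{thebibliography}
\end{document}
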